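\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\PA}{\mathsf{PA}}
\newcommand{\STReq}{\mathtt{STR}_{\mathrm{eq}}}
\newcommand{\STRtwo}{\mathtt{STR}_{\mathrm{two}}}

\begin{document}
\title{Deciding Regular Word Equations with Regular Memberships and One Length Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A system of word equations is regular if each variable occurs at most once
in its left-hand sides and at most once in its right-hand sides. We prove
that satisfiability is decidable for regular systems combined with arbitrary
regular memberships, any number of linear length disequations, and one linear
length equation, such as $|x|=|y|$. The equation may be replaced by any
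Presburger formula in the lengths of two terms. Neither the number of
variables nor their order is restricted. The lengths of the solutions are not
Presburger-definable in general, and we do not compute them. Instead, we pump
solutions to turn the length equation into a condition on greatest common
divisors, and then weaken that condition step by step. The proof gives no
complexity bound. It does not cover quadratic equations in which a variable
occurs twice on the same side.
\end{abstract}

\section{Introduction}

Makanin proved in 1977 that satisfiability of word equations is
decidable~\cite{Makanin}. Program verification needs more, since programs
also match strings against regular expressions and compare their lengths.
Whether constraints of the form $|x|=|y|$ can be added was a long-standing
question~\cite{BS}. It has recently been answered in the negative for
unrestricted equations and conjunctions of such
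constraints~\cite{Gambhir,MS}.

This adds weight to the programme pursued by Le~\cite{Le}, which is to find
decidable logics that combine lengths with \emph{quadratic} equations, where
each variable occurs at most twice. Le's examples, such as $xaby=ybax$, are
\emph{regular}: each variable occurs at most once on each side. Even for
regular equations, length equalities were known to be decidable only under
further restrictions. Lin and Majumdar~\cite{LM} need a flat reduction graph,
which they obtain when both sides list the variables in the same order. Day
and Konefal~\cite{DK} allow at most two variables. With no restriction on the
equations, one can decide disequations such as $|x|\ne|y|$~\cite{CZ}.

The difficulty is that the set of lengths of the solutions can be
complicated. It need not be Presburger-definable~\cite{LM}, and with many
variables it is generated by a multidimensional Euclidean algorithm. We show
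that one can nevertheless decide whether it meets a given hyperplane.

\paragraph{Contributions.}
\begin{itemize}
\item We prove decidability for all regular systems with regular memberships,
length disequations and one linear length equation (Theorem~\ref{thm:eq}).
\item We extend this to one arbitrary Presburger constraint between the
lengths of two terms (Theorem~\ref{thm:two}).
\item We give a method for these problems that works on reduction graphs with
nested cycles. It combines a pumping operation that respects memberships with
an induction on groups of linear forms.
\end{itemize}

\paragraph{Organization.}
Sect.~\ref{sec:prelim} fixes notation and Sect.~\ref{sec:overview} illustrates
the idea. Sect.~\ref{sec:rep} develops the operations on solutions, and
Sect.~\ref{sec:proc} gives the procedure. Sects.~\ref{sec:eq}
and~\ref{sec:two} treat the two fragments. Sect.~\ref{sec:related} discusses
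earlier work. Deferred proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Syntax.}
Fix a finite alphabet $\Sigma$. A \emph{term} is a word over letters and
variables, and a \emph{system} $\E$ is a conjunction of equations between
terms. It is \emph{regular} if each variable occurs at most once in all the
left-hand sides together and at most once in all the right-hand sides
together. The sides of any equation may be swapped beforehand.

A \emph{membership} is a constraint $s\in\mathcal R$ for a term $s$ and a
regular expression $\mathcal R$. We write $\Upsilon$ for a conjunction of
memberships and $\Delta$ for a conjunction of disequations $|s|\ne|t|$. Terms
outside $\E$ may repeat variables freely. Thus every linear equation in the
lengths, with integer coefficients, can be written as $|s|=|t|$. A Presburger
formula in the length of one term is a membership.

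\smallskip\noindent\textbf{Semantics.}
A solution $h$ assigns a possibly empty word to each variable and makes all
conjuncts true.

\smallskip\noindent\textbf{Formal Languages.}
Finitely many regular languages are recognized by one morphism
$\mu:\Sigma^*\to\M$ into a finite monoid. Put $N=|\M|!$. Two elements of $\M$
are \emph{$\J$-equivalent} if each is a factor of the other. We use the
stability of finite monoids~\cite{Pin}: if $ba$ is $\J$-equivalent to $a$,
then $gba=a$ for some $g\in\M$.

\smallskip\noindent\textbf{Normal Form.}
A \emph{node} $S$ consists of finitely many word variables, each with a
\emph{label} in $\M$, a regular system without letters, and finitely many
\emph{counters}. A solution of $S$ satisfies the system, gives each word
variable a value whose image under $\mu$ is its label, and gives each counter
a value in $\N$.

Choose $\mu$ to recognize the languages of $\Upsilon$ and each single letter.
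Replace every occurrence of a letter by a fresh variable, and enumerate the
labels. This turns $\E\wedge\Upsilon$, for regular $\E$, into a finite
disjunction of nodes.

\smallskip\noindent\textbf{Problem Definition.}
\[
\begin{array}{|ll|}\hline
\text{INPUT:}&\text{a formula }\E\wedge\Upsilon\wedge\Delta\wedge\alpha,
\text{ with $\E$ regular and $\alpha$ a length constraint.}\\
\text{QUESTION:}&\text{does it have a solution?}\\\hline
\end{array}
\]
The two fragments differ in what they allow for $\alpha$.

\section{Overview and Illustration}\label{sec:overview}

\subsection{Goals}

The \emph{vector} of a solution of $S$ lists the lengths of the word
variables, the values of the counters, and one more coordinate $\mathbf 1$
equal to $1$. Its \emph{size} is the sum of its coordinates. Let $L(S)$ be the
set of these vectors. Let $W(S)\supseteq L(S)$ be the rational vector space
defined by the length equations $|U|=|V|$ of the equations $U=V$ of $S$.

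A \emph{form} is a linear function on $W(S)$ given by integer coefficients. It
is \emph{nonnegative} if the coefficients can be chosen nonnegative. For an
additive group $I$ of forms, $I[v]$ is the ideal of $\Z$ generated by the
values $F(v)$ with $F\in I$.

\begin{definition}
A \emph{goal} $(S,R,I,\F)$ consists of a node, a form, a group of forms and a
finite set of forms. A vector $v\in L(S)$ \emph{satisfies} it if
\[
R(v)\in I[v]\qquad\text{and}\qquad F(v)\ne0\ \text{ for all }F\in\F .
\]
The goal is \emph{admissible} if $I=0$ or $I\cap\F$ contains a nonnegative
form. Its \emph{dimension} is that of the common kernel of $I$ in $W(S)$.
\end{definition}

A length equation is a goal with $I=0$. Adding to $\F$ a nonzero multiple of
one of its members changes nothing, and we do so tacitly.

\subsection{Illustrative Example}

Even one length can take an irregular set of values. In the regular system
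$x=yz\wedge zy=x$ with $y,z\in ab\Sigma^*$, the possible values of $|x|$ are
the composite numbers. So we do not try to describe all lengths. Consider
\[
xaby=ybax\ \wedge\ zabw=wbaz\ \wedge\ |x|=|z|+c ,
\]
where $c$ is an integer constant.

\paragraph{From an equation to a gcd.}
In a solution of the word equations we may replace $x$ by $(yba)^jx$ and $z$
by $(wba)^kz$. These changes move $R=|x|-|z|-c$ in opposite directions. It is
therefore enough to find a solution in which $\gcd(|y|+2,|w|+2)$ divides $R$.

\paragraph{Weakening the gcd condition.}
We may also replace $y$ by $(xab)^iy$. A suitable $i$ reduces that gcd to
$\gcd(|y|+2,|w|+2,|x|+2)$. For the solution $x=z=b$, $y=w=\epsilon$, this
number is $1$. Hence the formula is satisfiable for every $c$.

\smallskip
Both steps enlarged $I$ and lowered the dimension. We shall show that when the
least solution of a goal is very long, the dimension can always be lowered.

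\section{Reducing and Pumping Solutions}\label{sec:rep}

\subsection{Reduction Rules}

The following rules, and their versions with the sides exchanged, lead from a
node $S$ to a node $S'$.
\begin{description}
\item[Step.] In an equation $xU=yV$ with $x\ne y$, substitute $yx$ for $x$
throughout the system and cancel the leading $y$. The old label of $x$ must be
the label of $y$ times the new label of $x$. We say that the \emph{winner} $x$
\emph{beats} the \emph{loser} $y$. For a counter $c$, a step substitutes $c+1$
for $c$, and $c$ is the winner.
\item[Split.] Replace $U_1U_2=V_1V_2$ by $U_1z=V_1$ and $U_2=zV_2$, with $z$
fresh.
\item[Cancel.] Replace $xU=xV$ by $U=V$.
\item[Erase.] Delete a variable whose label is $\mu(\epsilon)$.
\item[Count.] Replace a variable $x$ that occurs in no equation by a counter
$c$, with $|x|=a+bc$. Here $a\ge0$, $b\ge1$, and every element of $a+b\N$ must
be the length of a word with the label of $x$.
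\end{description}

All rules preserve regularity. Each comes with a nonnegative integer matrix
that maps $L(S')$ into $L(S)$ and is injective from $W(S')$ to $W(S)$.
Composing forms with this matrix carries a goal from $S$ to $S'$. This
preserves admissibility and does not raise the dimension. We keep the same
names for the forms. A solution \emph{follows} a rule if it arises from a
solution of $S'$; for Count, we only require the lengths to agree. The matrix
of a step is unimodular, so along a sequence of steps we identify forms and
vectors at different stages.

\subsection{Blocks and Twists}

Suppose $x$ occurs on both sides of $U=V$, after the prefixes $U_x$ and $V_x$.
Its \emph{shift} is the form $\delta_x=|V_x|-|U_x|$. The unit vector $e_x$
lies in $W(S)$, and we write $F_x=F(e_x)$. Two such variables of one equation
\emph{cross} if they occur in different orders on the two sides. We have
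$\delta_x(e_y)=-\delta_y(e_x)$. This number is $\pm1$ if $x$ and $y$ cross and
$0$ otherwise.

\begin{definition}
A \emph{block} is a nonempty set $A$ of variables that occur on both sides of
one equation $U=V$, such that
\begin{enumerate}
\item one of the sides begins with a member of $A$;
\item the crossing graph on $A$ is connected;
\item the label of each member of $A$ is $\J$-equivalent to the product of the
labels along $U$.
\end{enumerate}
A counter $c$ also forms a block $\{c\}$, with $\delta_c=\mathbf1$. We write
$\Phi_A$ for the group generated by the shifts of the members of $A$.
\end{definition}

Condition 2 is equivalent to saying that no proper nonempty subset of $A$
precedes the rest of $A$ on both sides. A form \emph{vanishes on $A$} if
$F_x=0$ for all $x\in A$. A \emph{step in $A$} is a step in the equation of
$A$ whose winner is in $A$. Such a step changes only coordinates in $A$.

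\begin{lemma}[Twist]\label{lem:twist}
If $x$ belongs to a block of $S$ and $v\in L(S)$, then
$v+kN|\delta_x(v)|e_x\in L(S)$ for all $k\ge0$.
\end{lemma}

We call this \emph{twisting $x$ by $k$}. A form that is nonzero at $v$ stays
nonzero for all but at most one $k$.

\begin{lemma}\label{lem:inv}
Along any sequence of steps in $A$, the group $\Phi_A$ does not change. Modulo
$\Phi_A$, every coordinate of one stage equals a form with coefficients in
$\{-1,0,1\}$ in the coordinates of any other stage.
\end{lemma}

\subsection{Plays}

Let $|A|\ge2$. Record only the two orders of $A$ and the numbers $\ell_x$,
$x\in A$, for some form $\ell$. A step in $A$ whose loser is outside $A$
changes none of this. The other steps are \emph{moves}. In a move, one of the
two first members, $w$, beats the other, $l$. Then $l$ is placed just before
$w$ on its own side, and $\ell_l$ becomes $\ell_l+\ell_w$. A sequence of moves
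is a \emph{play}. This is Rauzy induction~\cite{Rauzy}. Twists let us carry
out any play.

\begin{lemma}[Steering]\label{lem:steer}
Let $A$ be a block with $|A|\ge2$, and let $v\in L(S)$ be positive on $A$. Let
$K\ge1$, and let $\F$ be a finite set of forms, each of which is nonzero at $v$
or does not vanish on $A$. Every finite play is realized by steps that lead to
a node $S'$ in which $A$ is a block. There is $v'\in L(S')$, positive on $A$
and equal to $v$ outside $A$, such that
\begin{itemize}
\item $\Phi_A[v']=\Phi_A[v]$ and $v'\equiv v\pmod{K\Phi_A[v]}$;
\item no form in $\F$ is zero at $v'$.
\end{itemize}
Apart from the labels, the steps depend only on $S$ and the play.
\end{lemma}

The next lemma is the combinatorial core of the proof.

\begin{lemma}[Escape]\label{lem:escape}
Suppose that, along an infinite play in a block $A$, every member wins
infinitely often, the numbers $\ell_x$ always include both signs, and
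$\max_x|\ell_x|\to\infty$. Then some finite play leads to non-crossing
$x,y\in A$ with $\ell_x>0>\ell_y$ such that no nontrivial combination of
$\delta_x$ and $\delta_y$ vanishes on $A$.
\end{lemma}

\subsection{Weakening a Goal}

A member $x$ of a block is \emph{visible} in $(S,R,I,\F)$ if $R_x\ne0$ or
$G_x\ne0$ for some $G\in I$.

\begin{lemma}[Absorption]\label{lem:absorb}
\begin{enumerate}
\item[(a)] Let $x$ be visible, and let $F_x=0$ for some $F\in I\cap\F$. There
is $K\ge1$ such that if $(S,R,I+\Z K\delta_x,\F)$ is satisfiable, so is
$(S,R,I,\F)$.
\item[(b)] Let a block $A$ have a visible member, and let there be such a form
$F$ for every $x\in A$. Then the same holds with $I+K\Phi_A$.
\end{enumerate}
The number $K$ does not depend on the labels.
\end{lemma}

For a form $\ell$ and a member $x$ of a block, put
$\F^x=\{\ell_xF-F_x\ell:F\in\F\}$. If $\ell_x\ne0$ and $\ell(v)=0$, then $\F$
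and $\F^x$ impose the same condition on $v$.

\begin{lemma}[Balancing]\label{lem:balance}
Let $x$ belong to a block, $v\in L(S)$, and $D=N|\delta_x(v)|\ne0$. Let $T$ be
an invertible integer matrix that preserves $W(S)$ and whose eigenvalues
generate a torsion-free multiplicative group. Let $\ell,\lambda$ be forms and
$I_0$ a group of forms. Suppose that
\begin{enumerate}
\item $T^k(v+jDe_x)\in L(S)$ for all $j,k\ge0$;
\item $\ell\circ T=\ell+\lambda$ and $\ell_x\lambda(v)<0$;
\item $\lambda$ and all forms in $I_0$ are fixed by $T$ and vanish on $e_x$;
\item $\ell(v)\in I_0[v]+\Z\lambda(v)+\Z\ell_xD$, and no form in
$\F\cup\F^x$ is zero at $v$.
\end{enumerate}
Then $(S,\ell,I_0,\F)$ is satisfiable.
\end{lemma}

Taking for $T$ the unipotent map $w\mapsto w\pm N\delta_y(w)e_y$, with the
sign of $\delta_y(v)$, gives the first step of the example.

\begin{corollary}\label{cor:two}
Let $x,y$ belong to blocks, with $\ell_x>0>\ell_y$ and $\delta_y(e_x)=0$. Let
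$I_0$ vanish on $e_x$ and $e_y$. Then $(S,\ell,I_0,\F)$ is satisfiable
whenever the following goal is:
\[
(S,\ \ell,\ I_0+\Z N\ell_x\delta_x+\Z N\ell_y\delta_y,\
\F\cup\F^x\cup\{\delta_x,\delta_y\}).
\]
\end{corollary}

\section{Decision Procedure}\label{sec:proc}

The procedure splits its input into finitely many nodes with length
conditions. For each of them it runs two searches in parallel.
\begin{enumerate}
\item It enumerates assignments and looks for a solution.
\item It enumerates proofs in Peano arithmetic ($\PA$), with words coded as
numbers, and looks for a proof that no solution exists.
\end{enumerate}

\paragraph{Correctness.}
Either answer is correct, because $\PA$ is sound. If the second search never
stops, then by G\"odel's completeness theorem some model of $\PA$ contains a
solution. So termination follows once we show that \emph{a solution in a model
of $\PA$ yields an ordinary solution}.

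Fix such a model. Its ordinary numbers are called \emph{standard}. Nodes,
forms, goals and finite sequences of rules are always standard objects.
Solutions may live in the model, and then $I[v]$ is an ideal of the integers
of the model. Inside the model we use only the least number principle,
elementary facts on words, gcds and fixed finite automata, and
Lemmas~\ref{lem:twist} and~\ref{lem:steer} for a fixed node and a fixed play.
All of these are provable in $\PA$.

Let a solution have nonstandard size $\sigma$. A number $n$ is \emph{big} if
$k|n|\ge\sigma$ for some standard $k$, and \emph{small} otherwise.

\begin{proposition}[Decomposition]\label{prop:dec}
A solution of nonstandard size follows finitely many rules to a node where its
vector $v$ has the following properties. All word variables have positive
length. The big coordinates form a nonempty union of disjoint blocks, no two
in the same equation. Each of these blocks $A$ has a \emph{run}, that is, an
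infinite sequence of steps in $A$ followed by the solution, such that:
\begin{enumerate}
\item[(a)] At every stage $A$ is a block, and its members are big and have
nonzero shifts at $v$. Every member wins infinitely often.
\item[(b)] If $A=\{x\}$, the value of $x$ alone can be changed so as to lower
its coordinate by $kN|\delta_x(v)|$, for any standard $k\ge0$.
\item[(c)] If $|A|\ge2$, every member beats members of $A$ infinitely often.
For each number $c$ of the model, at all sufficiently late stages
$\delta_x(v)\notin\Q c$ for all $x\in A$.
\end{enumerate}
\end{proposition}

For a run, let $v_n$ be the vector in the coordinates of stage $n$. Let $B_n$
be the matrix from stage $n$ back to the original node, so that $B_nv_n$ is
the original vector. Only finitely many nodes occur in a run. If stages $n<n'$
carry the same node, then $B_nv_{n'}$ is also the vector of a solution. We
call it a \emph{shortcut}.

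\begin{lemma}\label{lem:cut}
Let $Z$ be an infinite set of stages with the same node. Let $\F$ be a finite
set of forms that are nonzero at $v$. Some shortcut between stages of $Z$ has
size less than $\sigma$ and keeps all forms in $\F$ nonzero.
\end{lemma}

\section{$\STReq$ Decidable Fragment}\label{sec:eq}

\begin{definition}[$\STReq$ formulas]
A formula $\E\wedge\Upsilon\wedge\Delta\wedge\alpha$ is in $\STReq$ if $\E$ is
regular and $\alpha$ is one linear equation in the lengths.
\end{definition}

\begin{proposition}\label{prop:transfer}
An admissible goal that is satisfiable in a model of $\PA$ is satisfiable.
\end{proposition}

The proof, in App.~\ref{app:transfer}, is by induction on the dimension. We
decompose a least solution. If a new shift can be absorbed, the dimension
drops. If none can, the solution satisfies the goal because of a linear
equation $\ell=0$. Passing to that equation costs at most one generator of
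$I$, and Balancing then supplies two new ones.

Each node of a $\STReq$ formula gives a goal with $I=0$. Hence the procedure
terminates on this fragment.

\begin{theorem}\label{thm:eq}
Satisfiability is decidable for $\STReq$, that is, for regular systems with
regular memberships, linear length disequations and one linear length
equation.
\end{theorem}

Taking $I=\Z|s|$ and $|s|\in\F$ shows that the equation may also be replaced
by the constraint ``$|s|$ is positive and divides $|t|$''.

\section{$\STRtwo$ Decidable Fragment}\label{sec:two}

\begin{definition}[$\STRtwo$ formulas]
A formula $\E\wedge\Upsilon\wedge\Delta\wedge\alpha$ is in $\STRtwo$ if $\E$
is regular and $\alpha=\varphi(|s|,|t|)$, where $s,t$ are terms and $\varphi$
is a Presburger formula with two free variables.
\end{definition}

The set defined by $\varphi$ is effectively a finite union of linear subsets
of $\N^2$ with linearly independent periods~\cite{GS64,GS66}. We treat each
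one separately, and express congruences on $|s|$ and $|t|$ by memberships.
\begin{itemize}
\item With no period, both lengths are constant, which is a membership.
\item With one period, the pair lies on a line and avoids finitely many of its
points. This is a $\STReq$ formula.
\item With two periods, the condition is $\ell_1\ge0\wedge\ell_2\ge0$, where
$\ell_1,\ell_2,\mathbf1$ span the same rational space as $|s|,|t|,\mathbf1$.
\end{itemize}

\begin{proposition}\label{prop:cone}
In the last case, a solution in a model of $\PA$ yields an ordinary solution.
\end{proposition}

\begin{theorem}\label{thm:two}
Satisfiability is decidable for $\STRtwo$.
\end{theorem}

\section{Related Work and Conclusion}\label{sec:related}

The Step rule is the classical Nielsen transformation; see Diekert and
Robson~\cite{DR} for its use with regular constraints. Satisfiability of a
regular equation without constraints is NP-complete~\cite{DMN,DM}.
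Le~\cite{Le} organizes Nielsen steps into cyclic reduction trees and extracts
Presburger formulas for the lengths. Such formulas do not exist for all
quadratic systems, as \cite{LM} and the example in Sect.~\ref{sec:overview}
show, and we use no result of~\cite{Le}. Le's fragment with one length per
conjunct is decidable in any case, since those conjuncts are memberships.

Arbitrarily many length constraints can be decided for chain-free
systems~\cite{CF}, for strictly regular-ordered equations~\cite{DGHMN}, for
regular-oriented equations~\cite{LM}, and for quadratic equations in two
variables~\cite{DK}. Our results are incomparable with these. We allow every
regular system, but only one relational constraint besides disequations.
Ciobanu and Zetzsche~\cite{CZ} allow all word equations with counting
disequations. The undecidability proofs of Gambhir~\cite{Gambhir} and of
Mansutti and Starchak~\cite{MS}, who also credit an announcement by Li, use
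many length equalities.

Several of our tools are classical. Twists are the word version of Dehn
twists, and plays are Rauzy induction~\cite{Rauzy}. Lemma~\ref{lem:cut} is the
usual dimension argument for weighted automata. Diekert, Natterer and
Thumm~\cite{DNT} study, in terms of Green's relations, when solutions of
quadratic equations with regular constraints contain high powers. The new
ingredients are the induction on goals and Lemma~\ref{lem:escape}.

\paragraph{Conclusion.}
Regular systems with memberships remain decidable under one length equation,
and under one Presburger relation between two lengths. Three questions are
left open: the complexity, the case of two length equations, and the case of
general quadratic systems. For the last one, both our twists and
Lemma~\ref{lem:escape} depend on repeated variables occurring on opposite
sides.

\begin{thebibliography}{99}
\bibitem{CF} P.~A. Abdulla, M.~F. Atig, B.~P. Diep, L.~Hol\'ik, P.~Jank\r{u}.
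Chain-free string constraints. ATVA, 2019.
\bibitem{BS} J.~R. B\"uchi, S.~Senger. Definability in the existential theory
of concatenation and undecidable extensions of this theory. Z. Math. Logik
Grundlagen Math. 34, 1988.
\bibitem{CZ} L.~Ciobanu, G.~Zetzsche. Slice closures of indexed languages and
word equations with counting constraints. arXiv:2405.07911.
\bibitem{DGHMN} J.~Day, V.~Ganesh, P.~He, F.~Manea, D.~Nowotka. The
satisfiability of extended word equations: the boundary between decidability
and undecidability. arXiv:1802.00523.
\bibitem{DK} J.~Day, M.~Konefal. Word equations with length constraints via
weak arithmetics and matrix reachability problems. Reachability Problems, LNCS
16230, 51--67.
\bibitem{DM} J.~Day, F.~Manea. On the structure of solution sets to regular
word equations. ICALP, 2020.
\bibitem{DMN} J.~Day, F.~Manea, D.~Nowotka. The hardness of solving simple
word equations. MFCS, 2017.
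\bibitem{DNT} V.~Diekert, S.~Natterer, A.~Thumm. Quadratic word equations with
regular constraints and the exponent of periodicity. arXiv:2511.08208.
\bibitem{DR} V.~Diekert, J.~M. Robson. Quadratic word equations. In Jewels are
Forever, Springer, 1999.
\bibitem{Gambhir} S.~Gambhir. Satisfiability of word equations with length
constraints is undecidable. arXiv:2612.13897.
\bibitem{GS64} S.~Ginsburg, E.~Spanier. Bounded ALGOL-like languages. Trans.
AMS 113, 1964.
\bibitem{GS66} S.~Ginsburg, E.~Spanier. Semigroups, Presburger formulas, and
languages. Pacific J. Math. 16, 1966.
\bibitem{Le} Q.~L. Le. Decidable logics combining word equations, regular
expressions and length constraints. arXiv:1805.09123.
\bibitem{LM} A.~W. Lin, R.~Majumdar. Quadratic word equations with length
constraints, counter systems, and Presburger arithmetic with divisibility.
LMCS 17(4), 2021.
\bibitem{Makanin} G.~S. Makanin. The problem of solvability of equations in a
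free semigroup. Mat. Sbornik 103, 1977.
\bibitem{MS} A.~Mansutti, M.~Starchak. Undecidability of word equations with
length constraints via a ternary Euclidean algorithm. arXiv:2612.41401.
\bibitem{Masur} H.~Masur. Interval exchange transformations and measured
foliations. Ann. Math. 115, 1982.
\bibitem{Pin} J.-\'E. Pin. Varieties of Formal Languages. Plenum, 1986.
\bibitem{Rauzy} G.~Rauzy. \'Echanges d'intervalles et transformations
induites. Acta Arith. 34, 1979.
\bibitem{Veech} W.~A. Veech. Gauss measures for transformations on the space
of interval exchange maps. Ann. Math. 115, 1982.
\end{thebibliography}

\appendix

\section{Correctness of the Operations in Sect.~\ref{sec:rep}}

\subsection{Proof of Lemma~\ref{lem:twist}}
The claim is clear for a counter. Otherwise let $w=h(U)=h(V)$, and let the two
occurrences of $X=h(x)$ start at positions $p\le q$ of $w$. Put $u=w[p,q)$, so
that $|u|=|\delta_x(v)|$. If $X$ is replaced by $u^jX$, both sides become
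$w[0,p)\,u^j\,w[p,|w|)$. By regularity, $x$ occurs nowhere else.

It remains to check the label. The word $uX$ is a factor of $w$ and has the
factor $X$. So $\mu(uX)$ is $\J$-equivalent to $\mu(X)$, and
$g\mu(uX)=\mu(X)$ for some $g$. Also $uX=Xu'$ for some word $u'$. Hence
\[
g\mu(u^{j+1}X)=g\mu(uX)\mu(u')^j=\mu(u^jX).
\]
Each term of the sequence $\mu(u^jX)$ thus determines both its successor and
its predecessor. The sequence is purely periodic, and its period divides $N$.
\qed

\subsection{Proof of Lemma~\ref{lem:inv}}
The claim is clear for a counter. Otherwise, measure positions from the
beginning of the common word of the first stage, so that positions are forms.
A \emph{cut} is the end position of a possibly empty prefix of either side.

Let the current equation begin at $p$, with the winner $x$ on the left and the
loser $y$ on the right. The step moves the right occurrence of $y$ from $p$ to
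$p+\delta_x$. Both occurrences of $x$ now start $|y|$ later, and nothing else
moves. So $\delta_y$ increases by $\delta_x$ if $y\in A$, and the other shifts
of members are unchanged. This preserves $\Phi_A$.

The only cut that can be lost is $p$, which is congruent modulo $\Phi_A$ to
the surviving cut $p+\delta_x$. The only new cut is $p+\delta_x+|y|$, which is
congruent to the old cut $p+|y|$. So the set of cuts modulo $\Phi_A$ is the
same at all stages. The length of a variable of the equation is a difference
of two cuts, and a difference of two cuts has coefficients in $\{-1,0,1\}$.
\qed

\subsection{Proof of Lemma~\ref{lem:steer}}
Steps preserve connectivity. Indeed, if a nonempty subset precedes the rest of
$A$ on both sides after a move, it contains the winner and hence the loser. It
then preceded the rest before the move.

To realize a move, let the member that begins one side beat the non-members at
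the front of the other side. Both sides then begin with members, which are
distinct by connectivity, and we let the prescribed one win.

Before each of these steps, twist the intended winner $w$ by a large multiple
of $K$. Its shift is nonzero, because $w$ is first on one side and is preceded
by a member on the other. So we can ensure that the step is followed and that
the new value of $w$ still ends with its value before the twist. The new label
of $w$ then lies in the same $\J$-class. The same holds for the new common
word, which contains this value and is a suffix of the twisted common word.
Thus $A$ remains a block.

A twist of $x$ keeps $\delta_x(v)$ and changes the other shifts by multiples
of it. So it preserves $\Phi_A[v]$, and a twist by a multiple of $K$ preserves
$v$ modulo $K\Phi_A[v]$. By avoiding finitely many exponents, we keep nonzero
all shifts and all forms of $\F$ that are nonzero.

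At the end, one member has a nonzero shift. Twisting it makes the shifts of
its neighbours in the crossing graph nonzero. By connectivity we can make all
shifts nonzero. Twisting each member once more then makes the remaining forms
of $\F$ nonzero. \qed

\subsection{Proof of Lemma~\ref{lem:escape}}
Let $C=2\sum_z|\ell_z|$, computed at the initial position. Consider any
reachable position, and suppose that $\delta_x$ and $\delta_y$ are linearly
dependent on $A$. Their values lie in $\{0,\pm1\}$ and neither vanishes on
$A$, so $\delta_x=\pm\delta_y$ on $A$. By antisymmetry, $\Phi_A$ vanishes on
$e_x\mp e_y$. By Lemma~\ref{lem:inv}, the initial coordinates of this vector
have absolute value at most $2$. The initial coordinates of $e_x$ and $e_y$
are nonnegative, so in both cases the same bound holds for $e_x-e_y$. Hence
$|\ell_x-\ell_y|\le C$.

It therefore suffices to refute the following assumption.
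\begin{quote}
$(*)$ At every reachable position, non-crossing $x,y$ with $\ell_x>0>\ell_y$
satisfy $\ell_x-\ell_y\le C$.
\end{quote}
Let $\ell^{(n)}\in\Z^A$ be the vector of values at position $n$ of the given
play. Let $P_n$ be its largest entry and $-Q_n$ its smallest.

\paragraph{One sign stays bounded.}
Suppose $P_{n+1}>P_n$. Then the winner $w$ and the loser $l$ both have
positive values. Let $y$ have value $-Q_n$. If $y$ crosses both $w$ and $l$,
then after the move it precedes $l$ on both sides. So, either before or after
the move, $y$ fails to cross a positive member. By $(*)$, $Q_n\le C$.
Symmetrically, $Q_{n+1}>Q_n$ implies $P_n\le C$.

From some point on $\max(P_n,Q_n)>C$. Take a later move that increases this
maximum. Replacing $\ell$ by $-\ell$ if necessary, the move increases $P_n$.
Then $Q_n\le C$, and $Q_n$ can never increase again. So we may assume that all
values are at least $-C$ throughout the play.

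\paragraph{The values are almost proportional to a bounded vector.}
Fix $n$ and a member $y$ with a negative value. Follow the play until $y$
first begins a side, and delete the segments between repeated pairs of orders.
This gives a play of at most $b=(|A|!)^2$ moves that brings $y$ to the front
without changing $\ell_y$. All values are now at least $-C_1$, where
$C_1=2^bC$.

Let $X\ne\emptyset$ be the set of members that precede $y$ on the opposite
side. These are the members that cross $y$. By $(*)$, the values outside $X$
lie in $[-C_1,C]$.

Now let $y$ win repeatedly. Each round of $|X|$ moves rotates $X$ once and
lowers each of its values by $|\ell_y|\le C$. Suppose that $x,x'\in X$ have
$\ell_x-\ell_{x'}>C_1+3C$. Play the least number of rounds that makes
$\ell_{x'}$ negative. Then $\ell_x>3C$. During the next round, $x$ and $x'$
occur in both relative orders on the rotating side. So at some moment they do
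not cross, which contradicts $(*)$.

Thus the values are within a bounded distance of a multiple of the indicator
vector of $X$. Undoing the at most $b$ moves gives
\[
\ell^{(n)}=t_nu_n+O(1),\qquad t_n\to+\infty ,
\]
where the $u_n$ are primitive integer vectors from a finite set.

\paragraph{The contradiction.}
We have $\ell^{(n+1)}=\ell^{(n)}E_n$, where $E_n$ is the unimodular matrix of
the move. So $t_nu_nE_n-t_{n+1}u_{n+1}$ is bounded, which forces
$u_{n+1}=u_nE_n$ for large $n$. Since $\ell^{(n)}\ge-C$, also $u_n\ge0$ for
large $n$. A member with a positive entry in $u_n$ wins infinitely often, and
each of these moves increases the sum of the entries. This contradicts the
boundedness of $u_n$. \qed

\subsection{Proof of Lemma~\ref{lem:absorb}}
(a) If $R_x\ne0$, put $K=N|R_x|$. Otherwise choose $G\in I$ with $G_x\ne0$ and
put $K=N|G_x|$. Let $v$ satisfy the weaker goal. Write $D=N|\delta_x(v)|$ and
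$v_k=v+kDe_x$.

The nonzero number $m=F(v)$ lies in every $I[v_k]$. So it suffices to obtain
$R(v_k)\in I[v_k]\Z_p$ for each prime $p\mid m$, where $\Z_p$ is the ring of
$p$-adic integers. This condition depends only on $k$ modulo a power of $p$.

If $R(v)\in I[v]\Z_p$, take $k=0$. Otherwise, since the ideals of $\Z_p$ form
a chain, $R(v)\in K\delta_x(v)\Z_p$ and $I[v]\subseteq pK\delta_x(v)\Z_p$.
\begin{itemize}
\item If $R_x\ne0$, then $k=-R(v)/(R_xD)$ lies in $\Z_p$ and gives $R(v_k)=0$.
\item If $R_x=0$, take $k=1$. Then $G(v_1)=G(v)\pm K\delta_x(v)$ generates
$K\delta_x(v)\Z_p$, which contains $R(v_1)=R(v)$.
\end{itemize}
The Chinese remainder theorem gives infinitely many suitable $k\ge0$. The set
$\F$ excludes only finitely many.

(b) Once a nonzero multiple of $\delta_x$ has been added, all members that
cross $x$ are visible. Apply (a) along a spanning tree of the crossing graph,
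and take a common multiple of the constants. \qed

\subsection{Proof of Lemma~\ref{lem:balance}}
Consider sequences $\sum_ip_i(k)\alpha_i^k$, where the $p_i$ are polynomials
and the $\alpha_i$ are distinct elements of the group generated by the
eigenvalues of $T$. They form a ring. Such a sequence, if nonzero at $k=0$,
cannot vanish on a whole arithmetic progression. Indeed, the $\alpha_i^q$
remain distinct for every $q\ge1$, so all $p_i$ would be zero.

Put $v_{j,k}=T^k(v+jDe_x)$. Then $I_0[v_{j,k}]=I_0[v]$ and
\[
\ell(v_{j,k})=\ell(v)+j\ell_xD+k\lambda(v).
\]

Suppose $I_0[v]=m\Z\ne0$. Then $\ell(v_{j,k})\in m\Z$ for all $j$ and $k$ in
suitable residue classes modulo $m$. Choose $k$ in its class with
$\prod_{F\in\F}F(T^kv)\ne0$. All but finitely many $j$ in the class of $j$
then work.

Suppose $I_0[v]=0$. The numbers $\ell_xD$ and $\lambda(v)$ have opposite
signs. So $j(k)=-(\ell(v)+k\lambda(v))/(\ell_xD)$ is a nonnegative integer for
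all $k$ in some infinite progression. The sequence
$\prod_{F\in\F}F(v_{j(k),k})$ is defined for all $k\ge0$ and belongs to the
ring above. Its value at $k=0$ is
$\prod_{F\in\F}(F(v)-F_x\ell(v)/\ell_x)\ne0$. So it is nonzero somewhere on
the progression. \qed

\section{Correctness of the Decomposition}

\subsection{Proof of Proposition~\ref{prop:dec}}
We erase a variable as soon as its value is empty. We argue by induction on
the number of occurrences of big variables in equations that do not yet carry
a finished block. When this number is zero, we apply Count to the big
variables that occur in no equation. This is possible because the lengths of
the words with a given label form an ultimately periodic set. Some coordinate
is big, because $\sigma$ is a standard combination of the coordinates.

\paragraph{Finding the winners.}
Take an unfinished equation with a big variable. Both sides contain one. Split
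the equation where the earliest big variable begins, if that is not at the
front. The big variables now lie in an equation in which some side begins with
one of them.

Repeat the following. If the two first variables are the same, cancel them.
Otherwise let the longer one win, choosing either in case of a tie. None of
these rules increases the number of big occurrences. If that number drops, the
induction hypothesis applies.

Otherwise the process is infinite, it never cancels, and each winner is big
both before and after its step. In particular, finished blocks are not
affected. A step shortens the equation if its winner does not occur on the
opposite side, and keeps its length otherwise. So, after discarding finitely
many steps, the set $A$ of winners consists of variables that occur on both
sides and win infinitely often.

\paragraph{Isolating them.}
Let $U_1$ and $V_1$ be the shortest prefixes of the two sides that contain all
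of $A$. The steps only permute their symbols. We claim that each $y\notin A$
in $U_1$ is small; the argument for $V_1$ is symmetric.

The last symbol $x$ of $U_1$ stays last, since losers are inserted before
winners. So $x$ always wins from the right. The number of symbols before $y$
does not increase unless $y$ loses. Each win of $x$ either beats $y$ or lowers
that number. Hence $y$ loses infinitely often. Each loss shortens the common
word by the fixed length of $y$, so $y$ is small.

The difference of the lengths of $U_1$ and $V_1$ is therefore small. Split
them off, say as $U_1=V_1z$, where $z$ is small and is erased if empty. The
same steps form a run on this equation.

\paragraph{The set $A$ is a block.}
If a proper nonempty subset preceded the rest of $A$ on both sides, it would
do so forever, and the rest would never win. So the crossing graph is
connected.

Along the run, values and the common word are replaced by their suffixes. So
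their $\J$-classes are eventually constant, and we start the run at such a
stage. Whenever the winner changes, the new winner beats the old one and thus
has it as a prefix. Every member wins infinitely often, so all members lie in
one $\J$-class.

The common word contains every member, and it ends with the value $X$ of the
last symbol $x$ of $U_1$. To prove condition 3, it suffices to show that a
later common word is a suffix of $X$.
\begin{itemize}
\item If $A=\{x\}$, the equation is $ux=xz$ for a term $u$, which is nonempty
because the process never cancels. After $x$ has beaten each symbol of $u$
once, the common word is $X$.
\item If $|A|\ge2$, every member loses infinitely often. So the ratio of its
length to $\sigma$ eventually falls below each positive standard rational. The
same then holds for the common word, whereas $X$ is big.
\end{itemize}

\paragraph{The shifts.}
If $A=\{x\}$, then $|\delta_x(v)|=|h(u)|$ is small and positive. So
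$h(x)=h(u)^jX_0$ with $j$ nonstandard. Lowering $j$ by $kN$ preserves the
equation and the label. This proves (b), which is also clear for counters.

If $|A|\ge2$, the shift of $x$ does not change before $x$ reaches the front.
At that moment its absolute value is the length of a prefix that contains a
member. So every shift is big. On the other hand, the ratios of the shifts to
$\sigma$ eventually fall below each positive standard rational.

By Lemma~\ref{lem:inv}, all values of shifts lie in the finitely generated
group $\{F(v):F\in\Phi_A\}$. Its intersection with $\Q c$ is cyclic. If the
generator is small, the intersection contains no shift. If the generator is
big, it contains no late shift. This proves (c) and completes (a).

The block is now finished, and the induction hypothesis applies to the other
equations. \qed

\subsection{Proof of Lemma~\ref{lem:cut}}
Let $P=\prod_{F\in\F}F$. The polynomials $P\circ B_n$, for $n\in Z$, lie in a
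finite-dimensional rational vector space. So some $P\circ B_{n'}$ is a linear
combination of earlier ones. Since $P(B_{n'}v_{n'})\ne0$, we have
$P(B_nv_{n'})\ne0$ for some $n<n'$ in $Z$.

The vector $v_n-v_{n'}$ is nonnegative and nonzero. The matrix $B_n$ is
nonnegative and injective on the space $W$ of the node. So the shortcut has
smaller size. \qed

\section{Proof of Proposition~\ref{prop:transfer}}\label{app:transfer}

We use induction on the dimension of the goal $(S,R,I,\F)$. In the model, take
a solution of least size. If its size is standard, it is an ordinary solution.
Otherwise, apply Proposition~\ref{prop:dec} and carry the goal along. Let $v$
be the resulting vector.

It is enough to find an admissible goal of smaller dimension that is
satisfiable in the model and whose satisfiability implies that of the given
goal. By minimality and Lemma~\ref{lem:cut}, we may use the following fact.
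\begin{quote}
(M) No run has an infinite set of stages with the same node, all of whose
shortcuts $w$ satisfy $R(w)\in I[w]$.
\end{quote}

\subsection{Every Block Offers a New Shift}

Every block $A$ has a visible member. Otherwise shortcuts in its run would not
change the values of $R$ and $I$, contrary to (M).

Next, $\Phi_A\not\subseteq\Q I$. Suppose instead that $K\Phi_A\subseteq I$ for
some $K\ge1$. By Lemma~\ref{lem:inv}, the coordinate forms of all stages fall
into finitely many classes modulo $\Phi_A$, and hence modulo $K\Phi_A$. Choose
infinitely many stages with the same node and the same classes.

For two such stages $n<n'$, the vectors $v_n$ and $v_{n'}$ of this node give
the same ideal $\Phi_A[v]$, and they are congruent modulo $K\Phi_A[v]$.
Evaluate the forms $R$ and $I$ of stage $n$ on both vectors. Both resulting
ideals contain $K\Phi_A[v]$, so they are equal, and the two values of $R$ are
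congruent modulo this ideal. This contradicts (M).

If $\delta_x\in\Q I$, then every member that crosses $x$ is visible. By
connectivity we conclude:
\begin{quote}
(V) At every stage, each block has a visible member $x$ with
$\delta_x\notin\Q I$.
\end{quote}

\subsection{Absorption, or Reduction to an Equation}

Suppose that for some $x$ as in (V) there is $F\in I$ with $F_x=0$ and
$F(v)\ne0$. Add $F$ to $\F$ and apply Lemma~\ref{lem:absorb}(a). The new goal
is admissible, is satisfied by $v$, and has smaller dimension. So assume from
now on that there is no such pair $x,F$ at any stage.

Let $I_0=\{F\in I:F(v)=0\}$. We claim that
\begin{enumerate}
\item[(i)] $I/I_0$ has rank at most one;
\item[(ii)] some form $\ell\in R+I$ has $\ell(v)=0$;
\item[(iii)] $I_0$ vanishes on every block.
\end{enumerate}
This is clear if $I=0$. Otherwise, let $H\in I\cap\F$ be nonnegative and let
$x$ be as in (V). The kernel of $F\mapsto F_x$ on $I$ lies in $I_0$, and
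$H\notin I_0$. Since $I/I_0$ is torsion-free, this kernel equals $I_0$ and
$I=I_0\oplus\Z G$ for some $G$. This proves (i).

Also $H_x>0$, so $H(v)$ is big, and therefore $G(v)$ is big. Now $R(v)$ is a
multiple of $G(v)$, and $|R(v)|$ is at most a standard multiple of $\sigma$.
Hence $R(v)=kG(v)$ with $k$ standard. The form $\ell=R-kG$ proves (ii).

For (iii), suppose that $F\in I_0$ does not vanish on $A$. At each stage
choose $x\in A$ with $F_x\ne0$. By the description of the kernel, $x$ is not
as in (V), so $\delta_x\in\Q I$. For $|A|=1$ this contradicts (V). For
$|A|\ge2$ it gives $\delta_x(v)\in\Q G(v)$ at every stage, contrary to
Proposition~\ref{prop:dec}(c).

By (ii), it now suffices to satisfy the goal with data $(\ell,I_0,\F)$. By
(i), the dimension falls below that of the original goal if we enlarge $I_0$
by two forms that are independent modulo $\Q I_0$. By (M), $\ell$ vanishes on
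no block. There are three cases.

\subsection{Case 1: Every Block Acquires a Sign}

Suppose that each run reaches a stage where the numbers $\ell_x$ are all
nonnegative or all nonpositive. This persists, and nonzero values stay
nonzero. Each block then contributes a big amount to $\ell(v)=0$, and the
other coordinates contribute a small amount. So both signs occur.

Choose $x$ and $y$ in different blocks with $\ell_x>0>\ell_y$. Advance the
runs until each of them is about to win. Then each of $\delta_x,\delta_y$ is
nonnegative up to sign, and $\delta_y(e_x)=0$.

We can arrange that $\delta_x(v)$ and $\delta_y(v)$ are linearly independent
over $\Q$. If one of the blocks has at least two members, this follows from
Proposition~\ref{prop:dec}(c) by advancing its run further. Suppose both are
singletons and the two values are dependent. By Proposition~\ref{prop:dec}(b)
we can lower the two coordinates in the proportion that keeps $\ell$ at zero.
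This gives infinitely many smaller vectors on a line through $v$. The set $\F$
excludes only finitely many of them, which contradicts minimality.

The goal in Corollary~\ref{cor:two} is now admissible, is satisfied by $v$,
and has smaller dimension.

\medskip
If Case 1 fails, some block $A$ has values $\ell_x$ of both signs at every
stage. In particular $|A|\ge2$. Either some vector $(\ell_x)_{x\in A}$ occurs
at infinitely many stages, or $\max_x|\ell_x|\to\infty$.

\subsection{Case 2: The Values Recur}

Choose infinitely many stages with the same node and the same values on $A$.
Write $\ell^{[n]}$ for $\ell$ in the coordinates of stage $n$. For two chosen
stages $n<n'$, the form $\lambda=\ell^{[n']}-\ell^{[n]}$ vanishes on $A$. So
it has the same value on $v_n$ and $v_{n'}$, which we call $\lambda(v)$. The
value of $\ell$ on the shortcut is $-\lambda(v)$. By (M), we can fix $n<n'$
with $\lambda(v)\ne0$. We work at the node $S'$ of stage $n$.

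The matrix $T$ of the steps from $n$ to $n'$ maps $L(S')$ into itself and
satisfies $\ell\circ T=\ell+\lambda$. It changes only coordinates in $A$, so
it fixes $\lambda$ and $I_0$. Replace $T$ by a power whose eigenvalues
generate a torsion-free group, and $\lambda$ by the corresponding multiple.

Choose $x,y\in A$ with $\ell_x>0>\ell_y$, and put
\[
\F'=\F\cup\F^x\cup\F^y\cup\{\lambda\}\cup\{\delta_z:z\in A\}.
\]
Let $w$ be an ordinary solution of $(S',\ell,I_0+\Z\lambda,\F')$. One of
$\ell_x,\ell_y$ has the sign opposite to $\lambda(w)$. So
Lemma~\ref{lem:balance} shows that $(S',\ell,I_0,\F)$ is satisfiable.

By Lemma~\ref{lem:absorb}(b), with $F=\lambda$ throughout, it suffices to
satisfy
\[
(S',\ \ell,\ I_0+\Z\lambda+K\Phi_A,\ \F')
\]
for a suitable $K$. The vector $v$ does so. This goal is admissible, because
the shift of a member that begins a side is nonnegative up to sign. Its
dimension is smaller: $\lambda\notin\Q I_0$ since $\lambda(v)\ne0$, and
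$I_0+\Z\lambda$ vanishes on $A$ while the shifts do not.

\subsection{Case 3: The Values Diverge}

Lemma~\ref{lem:escape} gives a finite play leading to non-crossing $x,y$ with
$\ell_x>0>\ell_y$, whose shifts are independent on $A$. Let $S'$ be any node
that realizes this play as in Lemma~\ref{lem:steer}. The following forms and
constants do not depend on its labels. Put
\[
I_1=\Z N\ell_x\delta_x+\Z N\ell_y\delta_y .
\]
For each $z\in A$, choose a nonzero form $G^{(z)}\in I_1$ that vanishes on
$e_z$. By independence, it does not vanish on $A$. Put
\[
\F'=\F\cup\F^x\cup\{\delta_z,G^{(z)}:z\in A\}.
\]
By Corollary~\ref{cor:two} and Lemma~\ref{lem:absorb}(b), there is $K$ such
that it suffices to satisfy
\[
(S',\ \ell,\ I_0+I_1+K\Phi_A,\ \F').
\]
This goal is admissible as in Case 2. Its dimension is smaller, because $I_0$
vanishes on $A$ and $\delta_x,\delta_y$ are independent on $A$.

Each form in $\F\cup\F^x$ is nonzero at $v$, and the other forms of $\F'$ do
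not vanish on $A$. Apply Lemma~\ref{lem:steer} in the model with this $K$. It
gives a node $S'$ and a vector $v'$ at which $\F'$ is nonzero. Moreover
$\ell(v')\equiv\ell(v)=0$ modulo $K\Phi_A[v']$. So $v'$ satisfies the new
goal, and the induction is complete. \qed

\section{Proof of Proposition~\ref{prop:cone}}

Let $\F$ consist of the forms given by $\Delta$. In the model, take a least
solution with $\ell_1,\ell_2\ge0$ and $\F$ nonzero. We may assume that its
size $\sigma$ is nonstandard. Apply Proposition~\ref{prop:dec}.

Let $V$ be the real span of the $e_x$ for the big coordinates $x$. Let
$\xi\in V$ be the standard part of $v/\sigma$. Its coordinates in $V$ are
positive, and $\ell_1(\xi),\ell_2(\xi)\ge0$.

Suppose both values are zero. Then $|s|$ and $|t|$ vanish at $\xi$. These
forms are nonnegative, so they vanish on $V$, and hence so do $\ell_1$ and
$\ell_2$. Lemma~\ref{lem:cut} then contradicts minimality. So assume, by
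symmetry, that $\ell_2(\xi)>0$.

\paragraph{The form $\ell_1$ vanishes on $V$.}
Choose a big coordinate $x$ with $\ell_2(e_x)>0$. Add a fresh counter $c$, and
apply Proposition~\ref{prop:transfer} with $R=\ell_1-c$, $I=0$ and
$\F\cup\{\delta_x\}$. This gives an ordinary solution with $\ell_1\ge0$ and
$\delta_x\ne0$. A large twist of $x$ makes $\ell_2$ nonnegative. It keeps
$\ell_1$ unchanged and $\F$ nonzero.

\paragraph{The form $\ell_1$ does not vanish on $V$.}
Perturb $\xi$ to a positive vector $\eta\in V$ with
$\ell_1(\eta),\ell_2(\eta)>0$. We use the theorem of Masur and
Veech~\cite{Masur,Veech} in the following form. For an irreducible pair of
orders and almost every positive length vector, the cones given by its Rauzy
induction shrink to the ray through that vector. Irreducibility is condition 2
for blocks.

So each block $A$ with $|A|\ge2$ has a finite play after which all $e_x$,
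$x\in A$, point arbitrarily close to the direction of the $A$-component of
$\eta$. For a singleton block this holds already.

Proposition~\ref{prop:transfer}, with $R=0$ and $I=0$, gives an ordinary
solution in which $\F$, the coordinates in the blocks and the shifts are all
nonzero. Steer it along these plays by Lemma~\ref{lem:steer}, keeping $\F$ and
the shifts nonzero. Then twist one member of each block. These twists do not
affect each other's shifts. We can thus add an arbitrarily long vector whose
direction is as close to $\eta$ as we wish, while keeping $\F$ nonzero. The
result satisfies $\ell_1>0$ and $\ell_2>0$. \qed

\end{document}
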